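\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bigO}{\mathcal{O}}

\title{Goal Alignment in Weight Maximization by Disconnecting a Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight Maximization trains each hidden unit of a stochastic network by
rewarding it for growth in the norm of its outgoing weight. The method rests
on a theorem of \citet{chung2022}: the direction favored by this local reward
differs from the gradient of the expected return by a term quadratic in the
outgoing weight. The original proof conditions on the activations, sums out
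the later units to build an auxiliary function, expands that function, and
cancels a baseline. We give a proof that needs no conditioning, auxiliary
value function or baseline. The gradient for a unit's incoming weight is zero
when its outgoing weight is zero, and one application of the mean value
theorem to this gradient yields the result. The same argument covers tasks
with many time steps. Repeated once per layer, it also bounds the bias of the
update that the algorithm actually performs.
\end{abstract}

\section{Introduction}

A network of stochastic units can be trained without backpropagation by
letting every unit run REINFORCE \citep{williams1992} on the reward from the
environment. The units then form a team of reinforcement learning agents, or
\emph{coagent network} \citep{thomas2011}. Their updates are unbiased but
noisy, because a shared reward says little about any one unit.

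\emph{Weight Maximization} \citep{chung2022} gives each hidden unit its own
reward, the inner product of its outgoing weight with the latest change in
that weight. The method has recently been scaled to deep networks
\citep{chungdu2026}. The reason that these private rewards serve the whole
network is the main theorem of \citet[Theorem~2]{chung2022}, which states that
the goals of a unit and of the network agree up to an error quadratic in the
outgoing weight.

Chung's proof expands the \emph{conditional return} for each configuration of
activations and then reassembles the gradient from these expansions. Most of
its steps serve to take the expected return apart and put it back together. We
expand the \emph{gradient itself}, as a function of the outgoing weight. Apart
from smoothness, the only fact needed about the network is then that a unit
which no other unit reads cannot affect the return.

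This paper contributes the following:
\begin{itemize}
\item A three-step proof of Chung's theorem, for every feedforward
architecture and for discrete and continuous units (Theorem~\ref{thm:main});
\item Proofs by the same method of two claims that \citet{chung2022} makes
without a detailed proof: the extension to many time steps
(Corollary~\ref{cor:mdp}), and a bound on the error accumulated across units,
which we sharpen (Theorem~\ref{thm:update});
\item An example showing that the exponent two is optimal, and that the
theorem needs the extra smoothness which the original proof uses implicitly.
\end{itemize}
The proof of the main theorem consists of Appendix~\ref{app:main} and the
observation $(*)$ in Section~\ref{sec:notation}. It does not depend on the
other results.

\section{Notation}\label{sec:notation}

We use the model of \citet{chung2022}. A Markov decision process (MDP) has
finitely many states, encoded as vectors, and finitely many actions. As in the
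original theorem, an episode lasts one time step unless we say otherwise: a
state $S$ is drawn from $d_0$, the network picks an action $A$, and the return
$G$ has conditional mean $R(S,A)$.

The network has units $1,\dots,L$, of which the first $L-1$ are hidden.
Starting from $H^{(0)}=S$, unit $k$ draws its scalar activation $H^{(k)}$ from
the mass or density function
\[
\pi_k=f_k\big(\bw^{(k)}\cdot h^{(0:k-1)},\,h^{(k)}\big),
\]
where $h^{(0:k-1)}$ lists the state and the earlier activations. The action is
$A=H^{(L)}$. The vector $\bw^{(k)}$ is the \emph{incoming weight} of unit $k$.
Its \emph{outgoing weight} $\bv^{(k)}$ collects the entries of
$\bw^{(k+1)},\dots,\bw^{(L)}$ that multiply $h^{(k)}$. An architecture may
omit any connection by freezing its weight at zero. The expected return is
\begin{equation}
J=\ex[G]=\sum_{h^{(0:L)}} d_0(h^{(0)})\,R(h^{(0)},h^{(L)})\prod_{k=1}^{L}\pi_k .
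\label{eq:J}
\end{equation}

Throughout, $l$ is an arbitrary fixed hidden unit, and the \emph{later
weights} are $\bw^{(l+1)},\dots,\bw^{(L)}$. Constants in $\bigO(\cdot)$ are
uniform over bounded sets of later weights, with everything else held fixed.

The original proof invokes Taylor's formula with a quadratic remainder, and it
moves derivatives and remainders through sums. We make the standard conditions
for these two operations explicit.
\begin{itemize}
\item[(A)] Each $f_k$ is differentiable in its first argument, and for $k>l$
the derivative $f_k'$ is locally Lipschitz in that argument.
\item[(B)] If some unit takes infinitely many values, so that (\ref{eq:J}) is
a series or an integral, the usual domination condition holds. That is, on
each bounded set of weights, an integrable function of $h^{(0:L)}$ bounds
$\prod_k\pi_k$, those of its derivatives that we take, and their Lipschitz
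constants in the later weights.
\end{itemize}
Differentiability alone cannot replace (A), as Section~\ref{sec:example}
shows. Networks of Bernoulli-logistic units satisfy (A), and (B) is vacuous
for them. Gaussian hidden units of fixed variance may be added, since each
derivative of the product is then bounded by a polynomial times
$\exp(-c\|h^{(0:L)}\|_2^2)$ for some $c>0$.

Each weight occurs in just one factor $\pi_k$ of (\ref{eq:J}), and
differentiating replaces that factor by $f_k'$ times an input. Hence:
\begin{itemize}
\item[$(*)$] Partial derivatives of $J$ with respect to weights that enter
distinct units exist, can be taken in any order, and are locally Lipschitz in
the later weights.
\end{itemize}

\section{Algorithm}

With step size $\alpha>0$, Weight Maximization computes, for $k=L,\dots,1$,
\begin{equation}
\Delta\bw^{(k)}=\alpha\,G^{(k)}\nabla_{\bw^{(k)}}\log\pi_k,
\qquad
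G^{(k)}=
\begin{cases}
G & \text{if } k=L,\\
\bv^{(k)}\cdot\Delta\bv^{(k)} & \text{if } k<L.
\end{cases}
\label{eq:rule}
\end{equation}

\subsection{Goal Alignment Condition}

If the later units follow the gradient of $J$, the mean reward of unit $l$ is
proportional to $\bv^{(l)}\cdot\nabla_{\bv^{(l)}}J$. The \emph{goal alignment
condition} asks that this quantity and $J$ have proportional gradients with
respect to $\bw^{(l)}$. The main theorem says that the condition always holds
approximately.

\begin{theorem}[\citealp{chung2022}, Theorem 2]\label{thm:main}
In the setting of Section~\ref{sec:notation}, every hidden unit $l$ satisfies
\[
\nabla_{\bw^{(l)}}\big(\bv^{(l)}\cdot\nabla_{\bv^{(l)}}\ex[G]\big)
=\nabla_{\bw^{(l)}}\ex[G]+\bigO\big(\|\bv^{(l)}\|_2^2\big).
\]
\end{theorem}

Appendix~\ref{app:main} gives the proof. The idea is to scale the outgoing
weight from zero up to its actual value. Along the way, each coordinate of the
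true gradient starts at zero, so its final value equals its slope at some
intermediate scale. The left-hand side is its slope at the final scale, and
the two slopes are close. That the gradient starts at zero is the case
$\bv^{(l)}=\zero$ of the theorem, so every proof has to establish at least
this much.

The argument never looks inside an episode, so the length of the episode plays
no role.

\begin{corollary}\label{cor:mdp}
Theorem~\ref{thm:main} also holds for the return $G=\sum_{t\ge0}\gamma^tR_t$
of a finite MDP with many time steps, provided that $0\le\gamma<1$, or that
$\gamma=1$ and, for all weights, episodes from every state end with
probability one.
\end{corollary}

Appendix~\ref{app:mdp} checks the smoothness that this requires.

\subsection{Bias of the Expected Update}

In (\ref{eq:rule}) the later hidden units do not follow the gradient exactly,
and their errors reach unit $l$. \citet{chung2022} states that the total error
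is $\sum_{k>l}\bigO(\|\bw^{(k)}\|_2^2)$. Disconnecting one layer at a time
gives a bound of higher order.

Let $\bu$ be the vector of the weights on all connections $j\to k$ of the
architecture with $l\le j<k\le L$. Let $n\ge1$ be the number of connections on
a shortest path from unit $l$ to unit $L$. (If there is no such path, the
update and the gradient are both zero.)

\begin{theorem}\label{thm:update}
In the setting of Section~\ref{sec:notation}, the update (\ref{eq:rule})
satisfies
\[
\alpha^{-(n+1)}\,\ex[\Delta\bw^{(l)}]
=\nabla_{\bw^{(l)}}\ex[G]+\bigO\big(\|\bu\|_2^{\,n+1}\big).
\]
\end{theorem}

This is proved in Appendix~\ref{app:update}. It implies Chung's estimate,
because $n+1\ge2$ and $\|\bu\|_2^2\le\sum_{k>l}\|\bw^{(k)}\|_2^2$. The higher
exponent matters in deep networks, since the proof shows that the gradient
itself is $\bigO(\|\bu\|_2^{\,n})$.

\section{Related Work}

Theorem~\ref{thm:main}, and the idea of proving it by a first-order expansion
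in the outgoing weight, are due to \citet[Appendix~A.2]{chung2022}. That proof
(i) conditions on $H^{(0:l)}$; (ii) sums out the later units to show that the
conditional return has the form $g(h^{(l)}\bv^{(l)};h^{(0:l-1)})$;
(iii) converts the derivative in $\bv^{(l)}$ into a derivative of $g$;
(iv) expands $g$; (v) shows that the term $g(\zero;h^{(0:l-1)})$ contributes
nothing; and (vi) recombines the sum and carries the remainder through the
derivative in $\bw^{(l)}$. We differentiate in $\bw^{(l)}$ first. Steps
(i)--(iii) and (vi) then disappear, step (iv) becomes one use of the mean
value theorem, and step (v) becomes the remark that a disconnected unit has no
effect.

\citet{chung2023} gives a second account for layered networks of
Bernoulli-logistic units. It extends the conditional return $r(h)$ from
$\{0,1\}$ to $[0,1]$ by summing out the next layer, subtracts $r(0)$ as a
REINFORCE baseline, and approximates $r(1)-r(0)$ by $r'(1)$. That paper also
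removes the bias by evaluating $r'$ at a random point of $[0,1]$, and our
intermediate scale plays a similar role. Our proof needs neither the extension
nor binary activations. \citet{chungdu2026} cite these two papers for the
first-order approximation. They also report that binary outputs in $\{-1,+1\}$
remove the second-order bias, a refinement whose derivation we have not
examined and do not use.

Comparing a system with a copy that lacks one component is an old device.
\citet{wolpert2001} use it to design rewards for teams of agents, and
\citet{mozer1988} and \citet{molchanov2019} estimate the effect of pruning a
unit from a first derivative. Sums over paths, which appear in our proof of
Theorem~\ref{thm:update}, are a standard way to write the gradients of
deterministic networks; see, for example, \citet{balduzzi2015}.

\section{Example}\label{sec:example}

Take a single state $S=1$ and two units with values in $\{0,1\}$. Writing
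$\sigma$ for the sigmoid function, let the hidden unit fire with probability
$\sigma(w)$ and the output unit with probability $f(vH^{(1)})$, where
$f(z)=\sigma(|z|^\beta)$ and $\beta>1$. Let $G=A$. Then
$J=f(0)+\sigma(w)(f(v)-f(0))$, and as $v\to0$,
\[
\partial_w(v\,\partial_vJ)-\partial_wJ
=\sigma'(w)\big(vf'(v)-f(v)+f(0)\big)
\sim\tfrac14(\beta-1)\,\sigma'(w)\,|v|^\beta .
\]
For $\beta=2$ the network is smooth, so the exponent in
Theorem~\ref{thm:main} cannot be raised. For $\beta=3/2$ the function $f$ is
continuously differentiable, yet the error is not $\bigO(v^2)$. The word
``differentiable'' in the original model must therefore be read as including a
condition such as (A).

\section{Future Work and Conclusion}

Our bounds are informative when the outgoing weights are small. They do not
determine when the expected update remains an ascent direction for large
weights, and they do not address the variant with eligibility traces.

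For small weights, approximate goal alignment follows from one property of the
network: the return does not depend on a disconnected unit. Applying the mean
value theorem once turns this property into Chung's theorem, and applying it
once per layer controls the bias of the full algorithm.

\begin{thebibliography}{9}

\bibitem[Balduzzi and Ghifary(2015)]{balduzzi2015}
Balduzzi, D.; and Ghifary, M. 2015. Compatible value gradients for
reinforcement learning of continuous deep policies. arXiv:1509.03005.

\bibitem[Chung(2022)]{chung2022}
Chung, S. 2022. Learning by competition of self-interested reinforcement
learning agents. \emph{Proceedings of the AAAI Conference on Artificial
Intelligence}, 36(6). arXiv:2010.09770.

\bibitem[Chung(2023)]{chung2023}
Chung, S. 2023. Unbiased Weight Maximization. arXiv:2307.13270.

\bibitem[Chung and Du(2026)]{chungdu2026}
Chung, S.; and Du, W. 2026. Training deep networks as teams of reinforcement
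learning agents. arXiv:2612.41475.

\bibitem[Molchanov et~al.(2019)]{molchanov2019}
Molchanov, P.; Mallya, A.; Tyree, S.; Frosio, I.; and Kautz, J. 2019.
Importance estimation for neural network pruning. In \emph{IEEE/CVF Conference
on Computer Vision and Pattern Recognition}. arXiv:1906.10771.

\bibitem[Mozer and Smolensky(1988)]{mozer1988}
Mozer, M.~C.; and Smolensky, P. 1988. Skeletonization: A technique for
trimming the fat from a network via relevance assessment. In \emph{Advances in
Neural Information Processing Systems 1}.

\bibitem[Thomas(2011)]{thomas2011}
Thomas, P.~S. 2011. Policy gradient coagent networks. In \emph{Advances in
Neural Information Processing Systems 24}.

\bibitem[Williams(1992)]{williams1992}
Williams, R.~J. 1992. Simple statistical gradient-following algorithms for
connectionist reinforcement learning. \emph{Machine Learning}, 8: 229--256.

\bibitem[Wolpert and Tumer(2001)]{wolpert2001}
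Wolpert, D.~H.; and Tumer, K. 2001. Optimal payoff functions for members of
collectives. \emph{Advances in Complex Systems}, 4(2/3): 265--279.

\end{thebibliography}

\appendix
\section{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $w$ be an entry of $\bw^{(l)}$, write $\bv=\bv^{(l)}$, and regard
$F(\bv)=\partial_wJ$ as a function of $\bv$ alone. When $\bv=\zero$, no unit
reads the hidden unit $l$, so $J$ does not depend on $w$. Thus $F(\zero)=0$,
and for some $\theta\in(0,1)$,
\begin{align}
\partial_w(\bv\cdot\nabla_{\bv}J)-\partial_wJ
&=\bv\cdot\nabla F(\bv)-\big(F(\bv)-F(\zero)\big) \label{eq:a}\\
&=\bv\cdot\big(\nabla F(\bv)-\nabla F(\theta\bv)\big) \label{eq:b}\\
&=\bigO(\|\bv\|_2^2). \label{eq:c}
\end{align}
Line (\ref{eq:a}) exchanges the two derivatives, as $(*)$ allows. Line
(\ref{eq:b}) is the mean value theorem. Line (\ref{eq:c}) holds because
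$\nabla F$ is locally Lipschitz, again by $(*)$.
\end{proof}

For Bernoulli-logistic networks $\nabla F$ is globally Lipschitz, so one
constant serves for all $\bv$. Also, line (\ref{eq:c}) needs only
$\nabla F(\bv)=\nabla F(\zero)+\bigO(\|\bv\|_2)$. For units with finitely many
values, the proof therefore works equally well if the $f_k$ are merely twice
differentiable.

\subsection{Proof of Corollary~\ref{cor:mdp}}\label{app:mdp}

\begin{proof}
Let $\pi$ be the table of probabilities $\pi(s,a)=\Pr(A=a\mid S=s)$. Each
entry has the form (\ref{eq:J}), with $d_0$ a point mass and $R$ an indicator,
so it satisfies $(*)$. On the non-terminal states, the transition matrix
$P_\pi$ and the vector of mean rewards $r_\pi$ are linear in $\pi$. By
hypothesis $\gamma P_\pi$ has spectral radius less than one. Hence
\[
J=d_0^{T}(I-\gamma P_\pi)^{-1}r_\pi=:\Phi(\pi),
\]
where $\Phi$ is smooth near every table that the network produces. For entries
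$w$ of $\bw^{(l)}$ and $v$ of $\bv^{(l)}$, the chain rule gives
\[
\partial_v\partial_wJ
=D^2\Phi(\pi)[\partial_v\pi,\partial_w\pi]+D\Phi(\pi)[\partial_v\partial_w\pi]
=\partial_w\partial_vJ,
\]
and the middle expression is locally Lipschitz in the later weights. When
$\bv^{(l)}=\zero$, the table $\pi$ does not depend on $w$, so neither does
$J$. These are the only facts used in Appendix~\ref{app:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:update}}\label{app:update}

\begin{proof}
Let $w$ be an entry of $\bw^{(l)}$, and now regard $F(\bu)=\partial_wJ$ as a
function of $\bu$. For a connection $e$, let $u_e$ be its weight and
$\partial_e$ the derivative in that weight. For a set $q$ of connections, put
$u_q=\prod_{e\in q}u_e$ and $\partial_q=\prod_{e\in q}\partial_e$. The letter
$p$ denotes a path from $l$ to $L$, viewed as a set of connections. We show
that $\alpha^{-(n+1)}\ex[\Delta w]$ and $F(\bu)$ are both equal to
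\begin{equation}
\sum_{p:\,|p|=n}u_p\,\partial_pF(\zero)+\bigO(\|\bu\|_2^{\,n+1}).
\label{eq:lead}
\end{equation}

\emph{The update.} For a hidden unit $j\ge l$, rule (\ref{eq:rule}) reads
$G^{(j)}=\alpha\sum_{e=(j\to k)}G^{(k)}u_e\,\partial_e\log\pi_k$. Therefore
\begin{align}
\ex[\Delta w]
&=\sum_p\alpha^{|p|+1}u_p\,
\ex\Big[G\,\partial_w\log\pi_l\prod_{e=(j\to k)\in p}\partial_e\log\pi_k\Big]
\label{eq:d}\\
&=\sum_p\alpha^{|p|+1}u_p\,\partial_pF(\bu). \label{eq:e}
\end{align}
Line (\ref{eq:d}) unrolls the recursion. For (\ref{eq:e}), note that $w$ and
the weights on $p$ enter distinct units. Each logarithmic derivative thus
pairs with its own factor of (\ref{eq:J}), and
$\pi_k\,\partial\log\pi_k=\partial\pi_k$. Configurations with some $\pi_k=0$
contribute to neither side, because a nonnegative differentiable function has
zero derivative at its zeros. In (\ref{eq:e}), the paths with $|p|>n$
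contribute $\bigO(\|\bu\|_2^{\,n+1})$. For the others, $(*)$ gives
$\partial_pF(\bu)=\partial_pF(\zero)+\bigO(\|\bu\|_2)$. This proves
(\ref{eq:lead}) for the update.

\emph{The gradient.} First, $F(\bu)=0$ whenever every path from $l$ to $L$
contains a zero weight. Indeed, let $U$ consist of $l$ and the units reachable
from it through nonzero weights. The units outside $U$ include $L$ and read no
unit of $U$, so their joint law with the state does not depend on $w$.

For $1\le i\le n$, let $E_i$ be the set of connections from a unit at directed
distance $i-1$ from $l$ to a unit at distance $i$. Distance grows by at most
one along a connection, so every path from $l$ to $L$ meets every $E_i$. Let
$\phi(t_1,\dots,t_n)$ be the value of $F$ after the weights in each $E_i$ are
multiplied by $t_i$. Connections in different sets $E_i$ enter different
units, so $(*)$ allows $\phi$ to be differentiated once in each variable. On
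the hyperplane $t_i=0$, the function $\phi$ vanishes, and so do its
derivatives in the other variables. Then, for some
$\theta_1,\dots,\theta_n\in(0,1)$,
\begin{align}
F(\bu)=\phi(1,\dots,1)
&=\partial_{t_1}\cdots\partial_{t_n}\phi(\theta_1,\dots,\theta_n)
\label{eq:f}\\
&=\sum_q u_q\,\partial_qF(\zero)+\bigO(\|\bu\|_2^{\,n+1}), \label{eq:g}
\end{align}
where $q$ runs over the sets made of one connection from each $E_i$. Line
(\ref{eq:f}) applies the mean value theorem to each variable in turn. By the
chain rule, its right-hand side is $\sum_qu_q\,\partial_qF(\tilde\bu)$ for a
rescaled vector with $\|\tilde\bu\|_2\le\|\bu\|_2$, and $(*)$ then gives
(\ref{eq:g}).

Every shortest path from $l$ to $L$ is one of the sets $q$. Any other $q$,
having only $n$ connections, contains no path from $l$ to $L$. In that case
$F$ vanishes on the coordinate subspace spanned by $q$, so
$\partial_qF(\zero)=0$. Hence (\ref{eq:g}) reduces to (\ref{eq:lead}).
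\end{proof}

\end{document}
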